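\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\pa}{\partial}
\newcommand{\De}{\Delta}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Short proofs for dynamic quantum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov's theory of dynamic quantum games rests on two results. The first says that
a finite-dimensional system with zero Hamiltonian, observed by homodyne detection of all
the generalized Pauli matrices, performs a Brownian motion on the space of pure states.
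The second says that the Hamilton-Jacobi-Bellman-Isaacs equation on a closed Riemannian
manifold, with a continuous Hamiltonian that is uniformly Lipschitz in the gradient,
has a unique mild solution for $C^1$ data, and that this solution obeys Mittag-Leffler
estimates. We give short proofs of both. The first follows, in all dimensions at once,
by expanding a nilpotent matrix of rank one in the coupling operators. The second follows
from the product rule, the maximum principle and one application of the contraction
principle, without heat kernel bounds, a parametrix, curvature or a Gronwall lemma.
We also characterize the self-adjoint coupling operators that produce the Brownian motion,
and show that the mild solution is the value of the associated zero-sum game.
\end{abstract}

\section{Introduction}

In the original quantum games \cite{Meyer}, \cite{EWL} the players make a few moves and
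the system is then measured. Kolokoltsov \cite{Kol} introduced games in which they act
continuously, guided by an indirect observation of the system. The state then obeys the
filtering equation of Belavkin \cite{Bel}, see also \cite{BHJ}. Two results make these
games tractable, and we reprove both. Statements of \cite{Kol} are numbered as in its
arXiv version of February 2020.

The first result identifies the filtered state with the Brownian motion on the projective
space $P\C^n$, when the Hamiltonian vanishes and the coupling operators are the generalized
Pauli (Gell-Mann) matrices. In \cite{Kol} it is obtained for $n=1$ and $n=2$ by substituting
the three or eight matrices into the equation (Propositions 3.1 and 4.1, the second
calculation being omitted), and it is stated for larger $n$ by analogy. It is taken up again
in \cite{KolMFG} and \cite{Kol26}. McKeever, Nazir and Miller \cite{MNM} study the same scheme
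in every dimension, using Bloch coordinates and contractions of the structure constants of
$SU(n+1)$ to obtain nondegeneracy and invariance of the uniform measure. Related isotropic
schemes appear in \cite{Jackson} and \cite{Wu}. Our starting point is the classical
completeness (Fierz) relation for the Pauli matrices. Applied to a suitable matrix of rank one,
it gives the identity \eqref{key} below. The Ito correction, the correction due to the
innovation process and both covariances are matrix elements of this one identity.

The second result is Theorem 5.1 of \cite{Kol}, on the well-posedness of the
Hamilton-Jacobi-Bellman-Isaacs (HJB-Isaacs) equation on a compact manifold without boundary,
for $C^1$ data and a continuous Hamiltonian that is uniformly Lipschitz in the gradient.
Its proof there draws on the Gaussian bound of Davies \cite{Davies} for the gradient of the
heat kernel, on a parametrix, and on the fixed point theory for weakly singular integral
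equations from \cite{KolBook}. The abstract version in \cite{KT} uses the same fixed point
theory. A shorter route through standard results would take two gradient bounds from the
Bakry-\'Emery theory \cite{BGL}, construct the solution by iteration, and then estimate it
by a singular Gronwall lemma. We need less. A single auxiliary function gives both gradient
bounds, and a single weighted inequality gives existence, uniqueness and both estimates.

The methods behind these two steps are known. The auxiliary function is an instance of
Bernstein's method, of which the Bakry-\'Emery theory is a refinement. Weighted norms go back to
Bielecki \cite{Biel}, and Mittag-Leffler weights are used for fractional equations by Tisdell
\cite{Tisdell}, see also \cite{DK}. The saving here comes from taking as the weight exactly
the function that appears in the required estimates. The contraction constant may then be very
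close to one, but the estimates follow at once, with no loss in the exponent.

The paper is arranged as follows. Section \ref{secpre} fixes the notation.
Section \ref{secBM} proves the first result, and also its converse for self-adjoint coupling
operators, which \cite{Kol} states for three operators on a qubit. Section \ref{secHJB} proves
the second result and can be read on its own. Section \ref{secgame} combines the two, and
Section \ref{secconc} comments on their scope.

\section{Prerequisites: the filtering equation in projective coordinates}
\label{secpre}

Let $n\ge1$ and let $H,L_1,\dots,L_N$ be self-adjoint operators in $\C^{n+1}$.
Vectors are columns, $v^*$ is the adjoint row, and $\langle A\rangle_v=v^*Av/v^*v$.
The linear filtering equation with the output process $Y$, and the innovation process $B$,
are given by
\begin{equation}
\label{filter}
d\chi=-\Bigl(iH+\frac12\sum_jL_j^2\Bigr)\chi\,dt+\sum_jL_j\chi\,dY^j_t,
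\qquad dB^j_t=dY^j_t-2\langle L_j\rangle_\chi\,dt.
\end{equation}
One may take either $Y$ or $B$ to be a standard Wiener process. In both cases the coefficients
of the equation for $\chi$ are Lipschitz and commute with multiplication by complex scalars.
So a nonzero solution never vanishes, and its ray is a diffusion on $P\C^n$. For $H=0$
we denote the generators of these two diffusions by $D_Y$ and $D_B$.

Every orthonormal basis $e_0,\dots,e_n$ defines a chart $w_k=\chi_k/\chi_0$, $k=1,\dots,n$,
of $P\C^n$. Put
\[
W=\chi/\chi_0,\qquad \ell_k=e_k^*-w_ke_0^*,\qquad \xi_{jk}=\ell_kL_jW,
\]
and note that $\ell_kW=0$. Ito's product rule for $\chi_k=w_k\chi_0$ reads
$\chi_0\,dw_k=\ell_k\,d\chi-dw_k\,d\chi_0$. Hence, while the state stays in the chart,
\begin{equation}
\label{proj}
dw_k=\sum_j\xi_{jk}\,dY_t^j-\ell_k\Bigl(iH+\frac12\sum_jL_j^2\Bigr)W\,dt
-\sum_j\xi_{jk}\,e_0^*L_jW\,dt.
\end{equation}
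Passing from $Y$ to $B$ adds $2\sum_j\xi_{jk}\langle L_j\rangle_W\,dt$ to the drift.

We normalize the Fubini-Study metric so that $P\C^1$ is the unit sphere. In each of our charts
it is
\[
ds^2=\frac{4|dw|^2}{1+|w|^2}-\frac{4|\sum_k\bar w_k\,dw_k|^2}{(1+|w|^2)^2}.
\]
Its coefficients differ from those of $4|dw|^2$ by $O(|w|^2)$. Therefore, with $w_k=x_k+iy_k$,
its Laplace-Beltrami operator satisfies
\begin{equation}
\label{centre}
\De_{pro}=\frac14\sum_k\Bigl(\frac{\pa^2}{\pa x_k^2}+\frac{\pa^2}{\pa y_k^2}\Bigr)
=\sum_k\frac{\pa^2}{\pa w_k\pa\bar w_k}\qquad\text{at the point } w=0.
\end{equation}

\section{Homodyne detections leading to the Brownian motion on projective spaces}
\label{secBM}

Call a family of self-adjoint matrices $L_j$ \emph{isotropic} with constant $a>0$ if they
are traceless and
\begin{equation}
\label{iso}
\sum_j\tr(L_jA)\,L_j=aA\qquad\text{for all complex matrices $A$ with }\tr A=0.
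\end{equation}
Any basis of the traceless self-adjoint matrices with $\tr(L_jL_k)=a\delta_{jk}$ is
isotropic, since \eqref{iso} is then the expansion of $A$ in an orthogonal basis.
The generalized Pauli matrices form such a basis, with $a=2$.

\begin{theorem}
\label{thBM}
Let $\{L_j\}$ be isotropic with constant $a$.

(i) Equation \eqref{proj} has the same form for the output and the innovation processes:
\begin{equation}
\label{simple}
dw_k+i\ell_kHW\,dt=\sum_j\xi_{jk}\,dY^j_t=\sum_j\xi_{jk}\,dB^j_t.
\end{equation}

(ii) On the whole of $P\C^n$ we have $D_Y=D_B=a\De_{pro}$. In each chart this operator is
\begin{equation}
\label{gen}
a(1+|w|^2)\sum_{k,l}(\delta_{kl}+w_k\bar w_l)\frac{\pa^2}{\pa w_k\pa\bar w_l}.
\end{equation}
\end{theorem}

\begin{proof}
First, $\sum_jL_j^2$ is a scalar. Indeed, for a vector $v$ take
$A=ve_p^*-\frac{v_p}{n+1}\one$ in \eqref{iso}, apply both sides to $e_p$ and sum over $p$:
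this gives $\sum_jL_j^2v=a(n+1-\frac1{n+1})v$. As $\ell_kW=0$, this term drops out of \eqref{proj}.

Now take $A=W\ell_k$. Its trace is $\ell_kW=0$, and $\tr(L_jA)=\xi_{jk}$. Thus
\begin{equation}
\label{key}
\sum_j\xi_{jk}L_j=aW\ell_k,\qquad\text{and hence}\qquad\sum_j\xi_{jk}L_jW=0.
\end{equation}
Multiply the second identity on the left by $e_0^*$, by $W^*$ and by $\ell_l$:
\[
\sum_j\xi_{jk}\,e_0^*L_jW=0,\qquad \sum_j\xi_{jk}\langle L_j\rangle_W=0,
\qquad \sum_j\xi_{jk}\xi_{jl}=0.
\]
The first two equalities prove (i), and the third says that $dw_k\,dw_l=0$.
Since $\bar\xi_{jl}=W^*L_j\ell_l^*$, the first identity in \eqref{key} gives
\[
dw_k\,d\bar w_l=a\,(W^*W)(\ell_k\ell_l^*)\,dt=a(1+|w|^2)(\delta_{kl}+w_k\bar w_l)\,dt.
\]
By Ito's formula both generators equal \eqref{gen}. By \eqref{centre} they agree with
$a\De_{pro}$ at the origin of every chart, and every point of $P\C^n$ is the origin of a chart.
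\end{proof}

This contains Propositions 3.1 and 4.1 of \cite{Kol} and their extension to all $n$.
For instance, for the three Pauli matrices the coefficients $\xi_{j1}$ are
$1-w^2$, $i(1+w^2)$ and $-2w$.

We turn to the converse, which is not used in the later sections. For arbitrary self-adjoint
$L_1,\dots,L_N$ write $L_j=L_j'+\gamma_j\one$ with $\tr L_j'=0$, and put $R=\sum_j\gamma_jL_j'$.

\begin{prop}
\label{propconv}
(i) The operator $D_Y$ has the same second order part as $\omega\De_{pro}$, for a function
$\omega\not\equiv0$, if and only if $\{L_j'\}$ is isotropic. Then $\omega$ equals the
constant $a$ of \eqref{iso}.

(ii) In this case $D_B=a\De_{pro}$, while $D_Y=a\De_{pro}$ if and only if $R=0$.

(iii) If $N=n^2+2n$ and $a>0$, then $D_Y=a\De_{pro}$ if and only if the $L_j$ are traceless
and $\tr(L_jL_k)=a\delta_{jk}$.
\end{prop}

\begin{proof}
(i) The $\xi_{jk}$ do not depend on the $\gamma_j$, so sufficiency follows from Theorem
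\ref{thBM}. For necessity consider the quadratic form $\beta(A)=\sum_j(\tr L_j'A)^2$ on
self-adjoint matrices. At the origin of a chart
$2\,\mathrm{Re}\,\xi_{j1}=\tr L_j'(e_0e_1^*+e_1e_0^*)$. Comparing the coefficients of
$\pa^2/\pa x_1^2$ there, we get
\begin{equation}
\label{pair}
\beta(e_0e_1^*+e_1e_0^*)=2\omega(e_0)\qquad\text{for every orthonormal pair } e_0,e_1.
\end{equation}

Any two unit vectors $\psi,\psi'$ lie in a complex plane. The traceless self-adjoint operators
in this plane form a real space of dimension three, so some $A\ne0$ among them has
$\langle A\rangle_\psi=\langle A\rangle_{\psi'}=0$. Scale $A$ to have eigenvalues $\pm1$ and
extend it by zero. Both $(\psi,A\psi)$ and $(\psi',A\psi')$ are then orthonormal pairs for which
the matrix in \eqref{pair} is $A$. So $\omega(\psi)=\omega(\psi')$, and $\omega$ is a constant $a>0$.

The difference of two mutually orthogonal projections of rank one has the form appearing
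in \eqref{pair}, so $\beta$ equals $2a$ on it. Write a traceless self-adjoint $A$ as
$\sum_p\lambda_p\Pi_p$ with such projections $\Pi_p$. Since $\sum_p\lambda_p=0$,
\[
\beta(A)=-\frac12\sum_{p,r}\lambda_p\lambda_r\,\beta(\Pi_p-\Pi_r)
=-a\sum_{p\ne r}\lambda_p\lambda_r=a\tr A^2.
\]
Polarization and complex linearity give \eqref{iso} for $\{L_j'\}$.

(ii) Replacing $L_j'$ by $L_j$ adds $2R$ and a scalar to the sum of squares, and adds $\gamma_j$
to both $e_0^*L_j'W$ and $\langle L_j'\rangle_W$. Also $\sum_j\gamma_j\xi_{jk}=\ell_kRW$.
So for $H=0$ the drift of $w_k$ is $-2\ell_kRW$ with respect to $Y$, and zero with respect
to $B$. The first drift vanishes identically exactly when every vector is an eigenvector of $R$.
As $R$ is traceless, this means $R=0$.

(iii) An isotropic family spans the traceless matrices, so for $N=n^2+2n$ it is a basis.
Then $R=0$ means that all $\gamma_j$ vanish, and \eqref{iso} with $A=L_k$ gives
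$\tr(L_jL_k)=a\delta_{jk}$. The other implication is Theorem \ref{thBM}.
\end{proof}

\begin{remark}
A chart is dense, so by continuity it suffices to assume the proportionality in (i) in one chart.
For $n=1$, $N=3$ we thus recover Propositions 3.2 and 3.3 of \cite{Kol}. The former expresses
orthogonality through the columns, and the latter through the rows, of the $3\times3$ matrix of
Pauli components of the $L_j'$.
\end{remark}

\section{Well-posedness of HJB-Isaacs equations on Riemannian manifolds}
\label{secHJB}

Let $(M,g)$ be a smooth compact Riemannian manifold without boundary, with Laplace-Beltrami
operator $\De$, and fix $T>0$. Write $|\cdot|$ for the Riemannian length of a covector,
$\|\cdot\|_0$ for the sup-norm, and $\|\vp\|_1=\|\vp\|_0+\|\nabla\vp\|_0$ for the norm
of $C^1(M)$. Put $\Box=\pa_t-\De$ and $\BB=C([0,T],C^1(M))$.

We use only the following qualitative facts about the heat equation (see e.g.\
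\cite[Chapter 6]{Taylor}). The operators $S_t=e^{t\De}$ form a strongly continuous semigroup of
positive contractions in $C(M)$. For smooth $\vp$ on $M$ and smooth $q$ on $[0,T]\times M$,
the function
\begin{equation}
\label{duhamel}
u_t=S_t\vp+\int_0^tS_{t-s}q_s\,ds
\end{equation}
is the unique smooth solution of $\Box u=q$, $u_0=\vp$, on $[0,T]\times M$. In particular,
a smooth $Q$ with $\Box Q\le0$ satisfies the maximum principle $Q_t\le S_tQ_0\le\|Q_0\|_0$.

\begin{prop}
\label{propheat}
There is $c=c(M,g,T)\ge1$ such that, for $0<t\le T$,
\begin{equation}
\label{smooth}
\|S_t\vp\|_1\le c\,t^{-1/2}\|\vp\|_0,\qquad \|S_t\vp\|_1\le c\,\|\vp\|_1,
\end{equation}
for all $\vp$ in $C(M)$ and in $C^1(M)$ respectively.
\end{prop}

\begin{proof}
By density we may take $\vp$ smooth. Let $u_t=S_t\vp$. The product rule
$\Box(vz)=v\,\Box z+z\,\Box v-2(\nabla v,\nabla z)$ gives
\begin{equation}
\label{bern}
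\Box(u^2)=-2|\nabla u|^2,\qquad \Box|\nabla u|^2\le K|\nabla u|^2,
\end{equation}
with $K=K(M,g)\ge0$. To see the inequality, cover $M$ by finitely many compact coordinate balls,
and let $u'$, $u''$ be the arrays of first and second spatial derivatives in one of them.
Then $\Box(\pa_ju)=[\pa_j,\De]u=O(|u'|+|u''|)$, and so, summing over repeated indices,
\[
\Box(g^{jk}\pa_ju\,\pa_ku)=-2g^{jk}g^{pr}\,\pa_j\pa_pu\,\pa_k\pa_ru+O(|u'||u''|+|u'|^2).
\]
The first term is at most $-\delta|u''|^2$ with $\delta>0$, and completing the square in $|u''|$
leaves an upper bound $O(|u'|^2)$. All constants here depend only on $(M,g)$.

Choose $b>0$ with $2b^2=1+K(T+1)$. For $\tau\in\{0,1\}$ the function
\[
Q=(t+\tau)|\nabla u|^2+b^2u^2
\]
has $\Box Q\le(1+K(t+\tau)-2b^2)|\nabla u|^2\le0$ by \eqref{bern}. Hence
\[
(t+\tau)\|\nabla u_t\|_0^2\le\tau\|\nabla\vp\|_0^2+b^2\|\vp\|_0^2.
\]
As $\|u_t\|_0\le\|\vp\|_0$, the cases $\tau=0$ and $\tau=1$ give the two bounds,
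with $c=1+b+\sqrt T$.
\end{proof}

For smooth data it follows that the function \eqref{duhamel} satisfies
\begin{equation}
\label{linear}
\|u_t\|_1\le c\|\vp\|_1+c\int_0^t(t-s)^{-1/2}\|q_s\|_0\,ds.
\end{equation}
Given $\vp\in C^1(M)$ and $q\in C([0,T]\times M)$, approximate them in these spaces by smooth
functions. By \eqref{linear} the corresponding smooth solutions are Cauchy in $\BB$, and they
converge uniformly to \eqref{duhamel}. So $u\in\BB$ and \eqref{linear} holds for such data too.

A \emph{mild solution} of the HJB-Isaacs equation $\pa_tf=\De f+\HH(x,\nabla f)$ with
$f_0=\vp$ is a fixed point of the map
\[
(\Phi f)_t=S_t\vp+\int_0^tS_{t-s}\,\HH(\cdot,\nabla f_s)\,ds.
\]
Fix any $C\ge c^2$. Since $c\ge1$, the bounds \eqref{smooth} hold with the constant $C$ as well.
Let $E_{1/2}(z)=\sum_{r\ge0}z^r/\Gamma(1+r/2)$ be the Mittag-Leffler function.
The next statement is Theorem 5.1 of \cite{Kol}.

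\begin{theorem}
\label{thHJB}
Let $\HH$ be a continuous function on $T^*M$ with
$|\HH(x,p_1)-\HH(x,p_2)|\le L|p_1-p_2|$ for a constant $L$. Put
\[
h=\max_x|\HH(x,0)|,\qquad m(t)=E_{1/2}\bigl(CL\,\Gamma(1/2)\,t^{1/2}\bigr).
\]
For every $\vp\in C^1(M)$ there is a unique mild solution $f(\vp)\in\BB$. For all
$t\in[0,T]$ and $\vp,\tilde\vp\in C^1(M)$,
\begin{align}
\label{growth}
\|f_t(\vp)-\vp\|_1&\le m(t)\bigl(2t^{1/2}C(h+L\|\vp\|_1)+\|S_t\vp-\vp\|_1\bigr),\\
\label{stab}
\|f_t(\vp)-f_t(\tilde\vp)\|_1&\le C\,m(t)\,\|\vp-\tilde\vp\|_1.
\end{align}
\end{theorem}

\begin{proof}
Integrating the series for $m$ term by term with Euler's beta integral gives
\[
CL\int_0^t(t-s)^{-1/2}m(s)\,ds=m(t)-1.
\]
We have seen that $\Phi$ maps $\BB$ to itself. Equip $\BB$ with the complete metric
$\rho(f,\tilde f)=\max_{t\le T}\|f_t-\tilde f_t\|_1/m(t)$. By \eqref{linear} and the last identity,
\begin{equation}
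\label{contr}
\|(\Phi f)_t-(\Phi\tilde f)_t\|_1\le(m(t)-1)\,\rho(f,\tilde f).
\end{equation}
So $\Phi$ is a contraction with constant $1-1/m(T)$, and it has a unique fixed point $f$.

Take any $\tilde f\in\BB$, and let $s$ be a time at which the maximum defining
$\rho=\rho(f,\tilde f)$ is attained. By \eqref{contr},
\[
m(s)\rho=\|(\Phi f)_s-\tilde f_s\|_1\le(m(s)-1)\rho+\|(\Phi\tilde f)_s-\tilde f_s\|_1,
\]
that is, $\rho\le\|(\Phi\tilde f)_s-\tilde f_s\|_1$. The same argument applies on $[0,t]$
with the same $m$, and yields
\begin{equation}
\label{resid}
\|f_t-\tilde f_t\|_1\le m(t)\max_{s\le t}\|(\Phi\tilde f)_s-\tilde f_s\|_1.
\end{equation}
For $\tilde f=f(\tilde\vp)$ the difference on the right is $S_s(\vp-\tilde\vp)$, and
\eqref{stab} follows. For $\tilde f_s=S_s\vp$ we have
$|\HH(x,\nabla\tilde f_s)|\le h+cL\|\vp\|_1$, so by \eqref{linear} the maximum is at most
$2t^{1/2}C(h+L\|\vp\|_1)$. The triangle inequality and $m\ge1$ give \eqref{growth}.
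\end{proof}

\begin{remark}
In \cite{Kol}, $C$ is an unspecified constant for which \eqref{smooth} holds, and $C=c^2$ is
such a constant. With the smaller value $C=c$ the proof still gives existence, uniqueness and
\eqref{stab}. The choice $\tilde f_s\equiv\vp$ in \eqref{resid} then gives \eqref{growth} with
$\max_{s\le t}\|S_s\vp-\vp\|_1$ as its last term. We take $C\ge c^2$ only to avoid this maximum.
\end{remark}

\section{Zero-sum games under isotropic detection}
\label{secgame}

Let $\{L_j\}$ be isotropic with constant $a$, and let $H_0,H_1,H_2,J,F$ be self-adjoint.
The Hamiltonian operator is $H=H_0+uH_1+vH_2$, where player I chooses $u\in[-U,U]$ and
player II chooses $v\in[-V,V]$. We use the weak formulation of the game. A \emph{play} from $(t,x)$
consists of a filtered probability space with a Wiener process $B$, progressively measurable
controls $u_s,v_s$, and a continuous adapted process $X_s$ in $P\C^n$, with $X_t=x$, that solves the
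innovation form of \eqref{simple} in every chart. Player I maximizes and player II minimizes
\[
P=\E\Bigl[\int_t^T\langle J\rangle_{X_s}\,ds+\langle F\rangle_{X_T}\Bigr].
\]

Let $Z_r$ be the vector field of the flow $e^{-isH_r}$ on $P\C^n$. Its components are
$-i\ell_kH_rW$. The operator $a\De_{pro}$ is the Laplace-Beltrami operator of the metric
$a^{-1}ds^2$. Apply Theorem \ref{thHJB} to this metric, with $\vp(x)=\langle F\rangle_x$ and
\[
\HH(x,p)=\langle J\rangle_x+p(Z_0)+U|p(Z_1)|-V|p(Z_2)|,
\]
and put $G(s,x)=f_{T-s}(x)$, $u^*=U\sgn(Z_1G)$, $v^*=-V\sgn(Z_2G)$.

In \cite{Kol} the value of the game is identified through a classical solution. The mild one
is enough, by the standard approximation argument discussed in \cite{GR}.

\begin{cor}
Every pair of Borel feedback controls $u(s,x)$, $v(s,x)$ is realized by a play.
Every play with $u_s=u^*(s,X_s)$ has $P\ge G(t,x)$, and every play with $v_s=v^*(s,X_s)$ has
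$P\le G(t,x)$. Thus $(u^*,v^*)$ is a saddle point and $G$ is the value.
\end{cor}

\begin{proof}
By Theorem \ref{thBM} (ii) the vector fields $\xi_j$ with components $\xi_{jk}$ span every
tangent space. So $Z_r=\sum_j\theta_{rj}\xi_j$ with smooth real functions $\theta_{rj}$.
Girsanov's theorem, applied to the uncontrolled diffusion with the bounded drift
$(u\theta_{1j}+v\theta_{2j})_j$, gives the first claim.

As shown after \eqref{linear}, $f$ is a limit in $\BB$ of smooth functions $f^\varepsilon$ such
that $(\pa_t-a\De_{pro})f^\varepsilon\to\HH(\cdot,\nabla f)$ uniformly. For any play, apply Ito's
formula to $f^\varepsilon_{T-s}(X_s)$, take expectations and pass to the limit:
\[
P-G(t,x)=\E\int_t^T\Bigl[\bigl(u_sZ_1G-U|Z_1G|\bigr)+\bigl(v_sZ_2G+V|Z_2G|\bigr)\Bigr](s,X_s)\,ds.
\]
The first bracket is nonpositive and vanishes for $u^*$. The second is nonnegative and vanishes
for $v^*$.
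\end{proof}

\section{Conclusions}
\label{secconc}

The identification of the filtered state with the Brownian motion comes down to the identity
\eqref{key}, which is the same in every dimension. The well-posedness theorem comes down to the
relations \eqref{bern} and \eqref{contr}. Together they give the value and a saddle point of the
zero-sum game of Section \ref{secgame}.

We have not revisited the $C^2$ regularity of solutions under further assumptions on $\HH$, which
is mentioned after Theorem 5.1 in \cite{Kol} and is not needed above. Nor have we treated the
schemes of \cite{Kol} on tori and Euclidean spaces, or its non-zero-sum games.

Proposition \ref{propconv} shows that the exact Brownian motion requires at least $n^2+2n$
self-adjoint coupling operators. It does not settle the question from \cite{Kol} of how few
operators suffice to make the diffusion nondegenerate everywhere.

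\end{document}
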